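# Regret of Online Price Discounts in E-Commerce Systems: A Short Proof for One Star

Claude

*Autonomous unpublished manuscript*

A new seller can offer price discounts to earn reputation faster, but must learn how buyers respond to them. Xie, Ma, and Lui proposed an upper confidence bound (UCB) algorithm for this task. Their main theorem bounds its regret for earning the first star, assuming Poisson arrivals, positive ratings, and a known transaction rate without discounts. In this article, we give a short, self-contained proof of that theorem. The proof covers every horizon and every reward gap, keeps the original constants, and removes the inverse powers of the balance factor. Its main step rounds the parameter of an exponential supermartingale to a finite grid, which controls all sample sizes of the optimal discount level at once. For several stars and independent random ratings, the same bound holds for the average bandit regret if the ramp-up ends almost surely. We show by example that it can fail there for the seller's original objective.

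CCS Concepts: • **Information systems → Electronic commerce**; • **Theory of computation → Online learning algorithms**

Additional Key Words and Phrases: Reputation systems, price discounts, stochastic bandits, Ville's inequality

## 1 INTRODUCTION

Buyers in an online market prefer sellers with many positive ratings, so a newcomer may wait a long time for its first sales. A discount shortens this wait and lowers the profit on each sale. Xie, Ma, and Lui [14] modeled this choice as a stochastic bandit whose arms are discount levels and whose rewards depend on exponential waiting times. Their main result [14, Theorem 4.3] is an explicit regret bound of order $(\ln n)/n$ for a seller who needs $n$ positive ratings to earn one star.

The published proof is an outline. It combines a large deviation approximation with two logarithmic inequalities, and then refers to the analysis of Auer et al. [2]. A complete proof faces two challenges. The first is *handling the random sample sizes*: for this algorithm, the union bound of [2] can be a divergent series (Section 4.2). The second is *keeping the additive constant 6 for every gap and horizon*. Our contributions are

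- We prove the theorem of [14] under its original assumptions, in a slightly stronger form (Theorem 4.1). The proof consists of two short lemmas and one comparison of indices. Its only external tools are the inequalities of Markov and Ville.
- We replace both the large deviation estimate and the sum over the optimal level's sample sizes by one rounding step (Lemma 1).
- We examine the extension to several stars with independent ratings and an almost surely finite ramp-up. The bound carries over to the average bandit regret (Corollary 5.1). The version for the seller's objective, [14, Theorem 6.2], is false as stated (Example 5.2).

Sections 2 and 3 recall the model and the objective. Section 4 states the theorem and explains the proof. Section 5 treats several stars, Section 6 discusses related work, and Section 7 concludes. The proofs are in the Appendix.

## 2 SYSTEM MODEL

We use the model of [14]. A product has price $p>0$ and unit profit $u>0$. Before the $i$th transaction, the seller chooses a discount level $m_i\in\{0,\dots,M\}$. Level $m$ has discount rate $d_m$, where $0=d_0<\dots<d_M\le1$. A visiting buyer purchases at that level with probability $P_m$, where
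$$0<P_0<P_1<\dots<P_M\le 1 .$$

Buyers visit a seller with no stars as a Poisson process of rate $\lambda_0>0$. Given the past, the waiting time $w_i$ of the $i$th transaction is therefore exponential with rate $\lambda_0P_{m_i}$. The seller knows the baseline rate $\lambda_0P_0$, but not the rates under discounts.

Until Section 5, every transaction earns a positive rating. The first star requires $n\ge1$ such ratings; this number is written $n_1$ in [14].

## 3 DESIGN OBJECTIVE

A *mechanism* $\mathcal M$ chooses each level from the earlier transactions. Let $T(s,\mathcal M)$ be the time it takes to earn $s$ stars, and let $G(s,\mathcal M)$ be the profit earned in that time. Write $T(s)$ and $G(s)$ for these quantities without discounts.

*Definition 3.1 ([14]).* For a balance factor $\alpha\in[0,1]$, the objective is
$$z(s,\mathcal M)\triangleq\alpha\left(1-\frac{\mathbb E[T(s,\mathcal M)]}{\mathbb E[T(s)]}\right)-(1-\alpha)\left(1-\frac{\mathbb E[G(s,\mathcal M)]}{\mathbb E[G(s)]}\right).$$

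**The bandit interpretation.** Assign to the $i$th transaction the reward
$$\hat R_i=-\alpha\lambda_0P_0w_i-(1-\alpha)\frac{pd_{m_i}}{u}. \tag{1}$$
Its mean at level $m$ is
$$\mu_m=-\theta_m-(1-\alpha)\frac{pd_m}{u},\qquad\text{where }\ \theta_m\triangleq\frac{\alpha P_0}{P_m}\in[0,1].$$
Since $\mathbb E[T(1)]=n/(\lambda_0P_0)$ and $\mathbb E[G(1)]=nu$, we have
$$z(1,\mathcal M)=\alpha+\frac1n\sum_{i=1}^n\mathbb E[\hat R_i]=\alpha+\frac1n\sum_{i=1}^n\mathbb E[\mu_{m_i}].$$

Let $\mathcal D^*=\arg\max_m\mu_m$, fix $m^*\in\mathcal D^*$, and put $\Delta_m=\mu_{m^*}-\mu_m$. The mechanism $\mathcal M^*$ that always uses $m^*$ is optimal. If $\mathcal M$ uses level $m$ in $N_m(n)$ of the $n$ transactions, then
$$z(1,\mathcal M^*)-z(1,\mathcal M)=\frac1n\sum_{m\notin\mathcal D^*}\Delta_m\,\mathbb E[N_m(n)]\ \ge 0. \tag{2}$$

## 4 RAMPING UP ONE STAR

We first state the algorithm and its regret bound. We then explain how the proof differs from the published outline.

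### 4.1 The Online Discount Algorithm

Algorithm 1 below is Algorithm 2 of [14]. In it, $N_m$ is the number of earlier transactions at level $m$, and $\bar R_m$ is their average reward. Ties may be broken arbitrarily.

> **ALGORITHM 1:** Online Discount Algorithm $\widehat{\mathcal M}$
>
> For $i=1,\dots,n$:
>
> 1. If $i\le M+1$, set $m_i=i-1$. Otherwise, choose $m_i$ to maximize the index
> $$\bar R_m+\max\left\{\frac{4\ln(i-1)}{N_m},\sqrt{\frac{4\ln(i-1)}{N_m}}\right\}.$$
> 2. Observe the reward (1), and update $N_{m_i}$ and $\bar R_{m_i}$.

**THEOREM 4.1.** *In the model of Section 2, for every $n\ge1$, $\alpha\in[0,1]$, and $m\notin\mathcal D^*$, Algorithm 1 satisfies*
$$\mathbb E[N_m(n)]\le 6+\max\left\{\frac{8}{\Delta_m},\frac{16}{\Delta_m^2}\right\}\ln n. \tag{3}$$
*Consequently,*
$$|z(1,\widehat{\mathcal M})-z(1,\mathcal M^*)|\le\rho(n)\triangleq\frac6n\sum_{m\notin\mathcal D^*}\Delta_m+\frac{\ln n}{n}\sum_{m\notin\mathcal D^*}\max\left\{8,\frac{16}{\Delta_m}\right\}. \tag{4}$$

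**Remark.** Theorem 4.3 of [14] is (4) with $\max\{8/\alpha,\,16/(\alpha^2\Delta_m)\}$ in the last sum. It follows from (4) because $\alpha\le1$. The proof also yields a smaller asymptotic constant. Taking $x$ close to $\Delta_m$ in (7) below gives, for each fixed instance,
$$\limsup_{n\to\infty}\frac{\mathbb E[N_m(n)]}{\ln n}\le\max\left\{\frac4{\Delta_m},\frac4{\Delta_m^2}\right\}.$$

### 4.2 Avoiding the Sum Over Sample Sizes

**The obstacle.** The analysis of [2] sums a failure probability over the time $t$ and over the sample sizes of two arms. There, each probability is of order $t^{-4}$. Here it can be much larger.

Take $\alpha=0.9$ and $pd_1/u>9$, so that level 0 is optimal. After $\lceil4\ln t\rceil$ samples of this level, its exploration term at time $t$ is $1+o(1)$. By Cramér's theorem, its index lies below its mean with probability $t^{-c+o(1)}$, where
$$c=4\left(\frac1\alpha-\ln\Big(1+\frac1\alpha\Big)\right)<1.46 .$$
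The sum in [2] counts this probability about $t$ times for each $t$, so it diverges. Thus the outline in [14] cannot be completed just by inserting exponential tail bounds into that sum. Our proof does not use this observation.

**The rounding step.** Each sample size of the optimal level suggests a Chernoff parameter in $(0,1/2]$. We allow the index of that level to fall $\epsilon=1/(2H)$ below its mean, where $H$ is a positive integer. This slack pays for rounding the parameter up to a multiple of $\epsilon$.

Only $H$ parameters remain, and for each of them Ville's inequality covers all sample sizes. The failure probability at time $t$ is then at most $Ht^{-1-1/H}$, which sums to at most $H^2$. A suboptimal level needs only Markov's inequality.

## 5 RAMPING UP MULTIPLE STARS

In the general model of [14], the seller starts with score 0 and holds at least $s$ stars when its score is at least $n_s$, where $1\le n_1<n_2<\cdots$. A seller with $s$ stars receives buyers at rate $\lambda_s>0$. Each transaction adds a rating in $\{-1,0,1\}$ to the score. Ratings are drawn from a fixed distribution, independently of the past, the chosen level, and the waiting time.

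Let $N(s)$ be the number of transactions needed to reach $n_s$. The algorithm $\widehat{\mathcal M}$ now runs for $N(s)$ transactions, with $\lambda_0$ in (1) replaced by the current arrival rate. The baseline rates $\lambda_sP_0$ are assumed known.

**COROLLARY 5.1.** *In this model, if $N(s)$ is almost surely finite, then*
$$\mathbb E\left[\frac1{N(s)}\sum_{i=1}^{N(s)}\Delta_{m_i}\right]\le\sum_{j\ge n_s}\mathbb P[N(s)=j]\,\rho(j).$$

Theorem 6.2 of [14] asserts such a bound for $|z(s,\widehat{\mathcal M})-z(s,\mathcal M^*_{of})|$, where $\mathcal M^*_{of}$ always uses the best fixed level. For $\alpha=1$, its right side equals ours. However, $z(s,\cdot)$ gives more weight to transactions made at low arrival rates, so the analogue of (2) fails.

*Example 5.2.* Let $\alpha=1$, $M=1$, and $P_1=2P_0$, and let all ratings be positive. Take $s=2$, $n_1=1$, $n_2=1000$, $\lambda_0=1$, and $\lambda_1=3000$. Then
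$$\mathbb E[T(2)]=\frac{1+999/3000}{P_0}<\frac{4}{3P_0}.$$
The algorithm makes its first sale at level 0, which alone takes expected time $1/P_0$. Hence $z(2,\widehat{\mathcal M})<1/4$. Always using level 1 gives $z(2,\mathcal M^*_{of})=1/2$, so the difference exceeds $1/4$. Since $\Delta_0=1/2$, the asserted bound is $(3+32\ln1000)/1000<0.23$.

## 6 RELATED WORK

The model, the algorithm, and the form of the regret bound are due to Xie, Ma, and Lui [14]. Xie, Li, and Lui [13] later studied discounts and reputation through Q-learning. We know of no earlier complete proof of [14, Theorem 4.3].

The standard finite-time analysis of UCB is that of Auer et al. [2]. Liu et al. [10] describe a version for light-tailed rewards with a linear and a square-root regime, using a larger exploration constant. Our comparison of indices uses known ideas. Audibert et al. [1] bound the probability of more than $k$ pulls by separating the two indices at a threshold, using the fact that at least $k$ rounds have passed. Garivier and Cappé [5] count a suboptimal arm's errors by its sample size. A threshold slightly below the optimal mean appears in Honda [6] and in Lattimore and Szepesvári [9, Chapter 8].

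The last two are the closest short proofs that we know. They concern other indices and reward distributions, and both sum over the sample sizes of the optimal arm. Ren and Zhang [11] use such a sum to control a Gaussian walk against a square-root boundary with a linear term, which is the Gaussian counterpart of the event in Lemma 1. They also bound a square root by its tangent, as we do in Lemma 2. The use of boundary crossing estimates for UCB indices goes back to Lai [8].

Covering a curved boundary by several exponential supermartingales is classical; see Darling and Robbins [4] and Howard et al. [7]. In bandit theory it appears as peeling over geometric blocks of sample sizes [3, 5]. Lemma 1 is a variant of this idea. Its particular feature, which we have not seen elsewhere, is a uniform grid of parameters whose spacing equals the slack in the index.

## 7 CONCLUSION

This article proves the one-star regret bound of [14], under its original assumptions and without the inverse powers of $\alpha$. After one rounding step, the analysis reduces to two elementary series. For several stars with independent ratings and an almost surely finite ramp-up, the bound controls the average bandit regret, but it need not control the seller's objective.

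## APPENDIX

We use Ville's inequality [12]: *if $(Y_j)_{j\ge0}$ is a nonnegative supermartingale with $Y_0=1$, then $\mathbb P[\exists j:Y_j\ge c]\le1/c$ for every $c>0$.*

Let $X_{m,j}$ be independent exponential variables of mean 1. We realize the model by giving the $j$th transaction at level $m$ the waiting time $X_{m,j}/(\lambda_0P_m)$. Its reward is then $\mu_m+\theta_m(1-X_{m,j})$. Put
$$W_m(j)=\theta_m\sum_{i=1}^j(1-X_{m,i}),\qquad B(j,t)=\max\left\{4\ln t,\ 2\sqrt{j\ln t}\right\}.$$
After $t$ transactions, a level $m$ that has been used $j\ge1$ times has index $\mu_m+(W_m(j)+B(j,t))/j$.

For $v>-1$, we have
$$\ln\mathbb E\big[e^{v(1-X_{m,j})}\big]=v-\ln(1+v)=\int_0^v\frac{a}{1+a}\,da .$$
This is at most $v^2/2$ for $v\ge0$, and at most $v^2$ for $-1/2\le v\le0$. Since $0\le\theta_m\le1$, it follows that
$$\mathbb E\big[e^{\beta W_m(j)}\big]\le e^{\beta^2j/2}\quad\text{for }\beta\ge0, \tag{5}$$
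$$\big(e^{-\beta W_m(j)-\beta^2j}\big)_{j\ge0}\ \text{ is a supermartingale for }0\le\beta\le\tfrac12. \tag{6}$$

**LEMMA 1.** *Let $H\ge1$ be an integer, let $\epsilon=1/(2H)$, and let*
$$A_t=\{\exists j\ge1:\ W_{m^*}(j)+B(j,t)\le-\epsilon j\}.$$
*Then $\sum_{t\ge2}\mathbb P[A_t]\le H^2$.*

PROOF. Fix $t\ge2$, put $L=\ln t$, and suppose that $j$ witnesses $A_t$. Let $q=\min\{1/2,\sqrt{L/j}\}$, so that $B(j,t)=2L/q$ and $j\le L/q^2$. Round $q$ up to a multiple $\beta$ of $\epsilon$. Then $\beta\in\{\epsilon,2\epsilon,\dots,H\epsilon=1/2\}$ and $q\le\beta<q+\epsilon$. Hence
$$
\begin{aligned}
-\beta W_{m^*}(j)-\beta^2j
&\ge\frac{2\beta L}{q}-\beta(\beta-\epsilon)j
\ \ge\ \frac{L}{q^2}\big(2\beta q-\beta(\beta-\epsilon)\big)\\
&=\frac{L}{q^2}\big(q^2+\epsilon q+(\beta-q)(q+\epsilon-\beta)\big)
\ \ge\ L\Big(1+\frac\epsilon q\Big)\ \ge\ L\Big(1+\frac1H\Big).
\end{aligned}
$$
So on $A_t$, one of $H$ fixed supermartingales of the form (6) reaches $t^{1+1/H}$. Ville's inequality gives $\mathbb P[A_t]\le Ht^{-1-1/H}$. The sum over $t\ge2$ is at most $H\int_1^\infty t^{-1-1/H}\,dt=H^2$. □

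**LEMMA 2.** *Fix a level $m$ and $x,y>0$. Let $\ell=\max\{4/x,4/x^2\}\ln n$, and let*
$$C_k=\{W_m(k)+B(k,n)\ge k(x+y)\}.$$
*Then $\sum_{k\ge1}\mathbb P[C_k]\le\ell+1/(xy)$.*

PROOF. Let $k\ge\ell$. Both terms in $B(k,n)$ are at most $x\sqrt{k\ell}\le x(k+\ell)/2$. Thus $C_k$ implies
$$2yW_m(k)-2y^2k\ge xy(k-\ell).$$
Markov's inequality and (5) with $\beta=2y$ give $\mathbb P[C_k]\le e^{-xy(k-\ell)}$. The sum over all $k\ge1$ is therefore at most
$$\int_0^\infty\min\{1,e^{-xy(k-\ell)}\}\,dk=\ell+\frac1{xy}.\qquad□$$

**PROOF OF THEOREM 4.1.** By (2), it suffices to prove (3). Fix $m\notin\mathcal D^*$ and write $\Delta=\Delta_m$.

*Comparing the indices.* Choose $x,y>0$ and $H$ such that $x+y+\epsilon\le\Delta$, where $\epsilon=1/(2H)$. Suppose that $N_m(n)>k\ge1$. Just before the $(k+1)$st use of level $m$, let $t$ be the number of completed transactions, and let $j$ of them be at level $m^*$. The initialization is over, so $j\ge1$ and $k+1\le t\le n$. Level $m$ has the largest index, and $B$ increases in its second argument. Therefore
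$$\mu_m+\frac{W_m(k)+B(k,n)}{k}\ \ge\ \mu_{m^*}+\frac{W_{m^*}(j)+B(j,k+1)}{j}.$$
If $A_{k+1}$ does not occur, the right side exceeds $\mu_{m^*}-\epsilon$, and so $C_k$ occurs. Thus $\{N_m(n)>k\}\subseteq A_{k+1}\cup C_k$. Since $\mathbb E[N_m(n)]\le1+\sum_{k\ge1}\mathbb P[N_m(n)>k]$, the two lemmas give
$$\mathbb E[N_m(n)]\le1+H^2+\frac1{xy}+\max\left\{\frac4x,\frac4{x^2}\right\}\ln n. \tag{7}$$

*Choosing the parameters.* Let $g=\max\{8/\Delta,16/\Delta^2\}$. Since $N_m(n)\le n$, we may assume that $n>6+g\ln n$. In particular, $n\ge7$ and $\ln n>1.9$. With $x=2\Delta/3$, $y=\Delta/6$, and $H=\lceil3/\Delta\rceil$, inequality (7) reads
$$\mathbb E[N_m(n)]\le1+H^2+\frac9{\Delta^2}+\max\left\{\frac6\Delta,\frac9{\Delta^2}\right\}\ln n .$$

If $\Delta\ge3/2$, then $H\le2$ and $9/\Delta^2\le1+7/\Delta^2\le1+(4\ln n)/\Delta^2$. Hence
$$\mathbb E[N_m(n)]\le6+\left(\frac34\cdot\frac8\Delta+\frac14\cdot\frac{16}{\Delta^2}\right)\ln n\le6+g\ln n .$$

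If $\Delta<3/2$, then $g>7$, so $n>6+7\cdot1.9>19$ and $\ln n>2.9$. The inequality $(a+1)^2\le5+5a^2/4$ is equivalent to $(a-4)^2\ge0$. With $a=3/\Delta$, it gives $H^2\le5+45/(4\Delta^2)$. Since $45/4+9<7\cdot2.9$, we obtain
$$\mathbb E[N_m(n)]\le6+\frac{45/4+9+9\ln n}{\Delta^2}\le6+\frac{16\ln n}{\Delta^2}=6+g\ln n.\qquad□$$

**PROOF OF COROLLARY 5.1.** Draw the rating sequence independently of the variables $X_{m,j}$. Give the $j$th transaction at level $m$ the waiting time $X_{m,j}/(\lambda P_m)$, where $\lambda$ is the current arrival rate. The factor $\lambda$ cancels in the reward, which is again $\mu_m+\theta_m(1-X_{m,j})$. Conditional on the ratings, the algorithm is thus Algorithm 1 with the fixed horizon $N(s)$. By (3), the conditional mean of $N(s)^{-1}\sum_{i\le N(s)}\Delta_{m_i}$ is at most $\rho(N(s))$. Averaging over the ratings gives the claim. □
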